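# Exact linear convergence of a gradient method for overparameterized Gaussian mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study gradient methods that fit a mixture of $m$ isotropic Gaussians using $n\ge m$ components. Wang, Charisopoulos and Fazel showed that combining short and long gradient steps gives nearly linear local convergence for well-separated mixtures. Their method freezes the weights, and therefore stops at an error floor. We give a first-order method that updates weights and means together and reaches every loss $\varepsilon>0$ in $O(\log(1/\varepsilon))$ gradient evaluations. It needs no separation, no pruning and no knowledge of the optimal value. Its rate and basin of attraction depend neither on $n$ nor on the smallest fitted weight, and we bound both explicitly under a mild separation condition. With $N$ samples, the method reaches loss $O(1/N)$ in $O(\log N)$ passes over the data. With enough components and a short preliminary phase, it converges linearly from a random initialization for every target mixture.

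## 1 Introduction

A Gaussian mixture model (GMM) with identity covariances has density

$$
p^\star=\sum_{\ell=1}^m\pi^\star_\ell\,\phi(\cdot\mid\mu^\star_\ell),\qquad \phi(x\mid\mu)=(2\pi)^{-d/2}e^{-|x-\mu|^2/2}.
$$

We call $p^\star$ the *teacher*, and assume only that its weights are positive and its means are distinct. The EM algorithm and its gradient variants fit a *student* mixture by decreasing the Kullback–Leibler loss:

$$
p_\theta=\sum_{i=1}^n\pi_i\,\phi(\cdot\mid\mu_i),\qquad \theta=(\mu,\pi),\qquad \mathcal L(\theta)=D_{\rm KL}(p^\star\,\|\,p_\theta).
$$

For $n=m$ these methods can be trapped at bad local minima [12]. Extra components allow gradient EM to recover well-separated teachers from a random start [24, 28]. They also make the Fisher information singular, and convergence becomes sublinear [8, 24].

Wang, Charisopoulos and Fazel [20] addressed this slowdown by freezing the weights and running the GDPolyak method of Davis, Drusvyatskiy and Jiang [7] on the means. Their result has two limits. First, let $\Delta_\pi$ be the largest relative mismatch between a teacher's weight and the total weight of the students around it. Contraction is proved only until the means are within $O(\Delta_\pi^{1/3})$ of the teacher. Second, even when $\Delta_\pi=0$, accuracy $\varepsilon$ costs $O(\log^2(1/\varepsilon))$ gradient evaluations.

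### 1.1 Our contributions

The analysis in [20] assumes linearly independent teacher means with separation at least of order $\sqrt{d/\pi^\star_{\min}}$. It also requires every student to start in an unquantified neighborhood of a teacher mean. Three problems are left open there: finite samples, the size of the neighborhood, and acceleration with unfrozen weights. These lead to the following question.

> *Can a first-order method drive the overparameterized loss to zero at a linear rate, with constants that do not deteriorate as components are added?*

We show that it can. Our method keeps the pattern of short steps followed by a long step. It takes them in the weights and means jointly, and it obtains the direction of the long step by extrapolating a fixed number of gradients. We prove:

1. **Exact linear convergence** (Theorem 3.2). For every teacher, the method reaches loss $\varepsilon$ in $O(\log(1/\varepsilon))$ gradient evaluations from any bounded initialization with small loss. This removes the floor, one logarithmic factor, and the assumptions on the teacher. Students far from every teacher mean are allowed.
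2. **Explicit constants** (Theorem 3.3). Suppose the separation is at least of order $\sqrt{\log(md)}$ and the students start within distance $O(1)$ of teacher means. Then the basin and the rate are inverse polynomial in $d/\pi^\star_{\min}$.
3. **Finite samples** (Theorem 3.5). The method reaches loss $O(1/N)$ after $O(\log N)$ passes over $N$ samples, uniformly in $n$.
4. **Global convergence** (Theorem 4.1). For every teacher and all sufficiently large $n$, a two-phase version converges linearly from a random initialization.

**Notation and basic constructions.** We write $|\cdot|$ for the Euclidean norm and $B(x,t)$ for a closed ball. Set

$$
D=m(d+1),\qquad \Delta=\min_{j\ne\ell}|\mu_j^\star-\mu_\ell^\star|,\qquad r(\mu)=\min_\ell|\mu-\mu^\star_\ell|,
$$

with $\Delta=\infty$ if $m=1$. Let $S_\ell$ be the set of students whose nearest teacher mean is $\mu_\ell^\star$, with ties broken by index. For $i\in S_\ell$ put $u_i=\mu_i-\mu_\ell^\star$ and $r_i=|u_i|$, and let $\widehat\pi_\ell=\sum_{i\in S_\ell}\pi_i$. We measure parameter error by

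$$
\delta(\theta)=\sum_{\ell=1}^m\Big(|\widehat\pi_\ell-\pi_\ell^\star|+\Big|\sum_{i\in S_\ell}\pi_iu_i\Big|\Big)+\sum_{i=1}^n\pi_ir_i^2 .
$$

This controls the mismatch, the cluster bias and the dispersion of [20].

The *data law* $P$ is either $p^\star$ or the empirical law of a sample from $p^\star$, and $Ph$ is the mean of $h$ under $P$. For weights that need not sum to one, define

$$
F(\theta)=P\log(p^\star/p_\theta)+\textstyle\sum_i\pi_i-1 .
$$

Normalizing the weights never increases $F$, since $\log t\le t-1$. For normalized weights and $P=p^\star$ we have $F=\mathcal L$. Gradients and differences of $F$ do not involve the unknown constant $P\log p^\star$.

## 2 Related work

**EM and gradient EM for Gaussian mixtures.** Sublinear global convergence of overparameterized gradient EM is known for one teacher component [24] and for well-separated teachers [28]. With separation $d^{1/2-\epsilon}$ and moderate overparameterization, a hybrid gradient EM can fail for exponentially long [26]. Assylbekov, Legg and Pak [2] obtain linear convergence of EM for a specially structured overspecified model. The closest result to ours is [20]. One can also leave the overparameterized model by merging and truncating components, as in [10]. Our method never identifies clusters.

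**Long steps and extrapolation.** Alternating short and long steps under quartic growth is due to [7]. Davis and Drusvyatskiy [6] give a shorter proof for convex functions, with the same $\log^2$ complexity. The theory in [7] needs a Hessian of constant rank along the solution set. This fails at solutions where a redundant student has zero weight and sits at a teacher mean.

Polyak steps [17] and geometrically increasing stepsizes [11] reach the statistical error in logarithmic time for symmetric two-component mixtures. We take the geometric schedule from [11]. Our extrapolation adapts Anderson acceleration [1] in the regularized form of [18]. Extrapolation of EM is well established in practice [19].

**Geometry of mixing measures.** We use the Wasserstein–Fisher–Rao metric, as in [4, 25]. The linear rate in [4] requires a strict nondegeneracy condition on the first variation, which vanishes identically at an exact fit. Convergence of the fixed-step scheme of [25], and examples of its failure with resampled particles, appear in [21].

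The quantity $\delta$ is a variant of the Voronoi losses of [13]. Comparisons of such losses with distances between densities go back to [3, 9], and our polynomial test functions follow [23]. The parametric rate for maximum likelihood over all mixing measures on a bounded set is shown in [27]; our contribution there is computational. Gradient lower bounds through an explicit descent direction appear in [28, 29]. Ours separates the stiff directions from the flat ones.

## 3 Main results

We first describe the method, then the geometry behind it, and then the guarantees for population and sampled data.

### 3.1 Short steps, long steps and extrapolation

The function $(x-y^2)^2+y^4$ shows where the second logarithm comes from. Progress along the parabola $x=y^2$ needs a stepsize of order $y^{-2}$. GDPolyak takes such a step once the distance to the parabola is $O(|y|^3)$, and then typically lands at distance of order $y^2$ or more. Short steps need about $\log(1/|y|)$ iterations to close this gap.

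Along those short steps, however, the gradients nearly satisfy $g_j=(I-H)^jg_0$ for a fixed matrix $H$. If $H$ has rank $D$, a combination of $D+1$ gradients cancels the stiff component at once. We will see that for mixtures this rank is $m(d+1)$, whatever the value of $n$.

**Coordinates.** Let $\mathcal A=\bigcup_iB(\mu_i^{(0)},2)$, where $\mu^{(0)}_i$ are the initial means. Fix a current point $\theta$ with positive normalized weights. Put $\chi_i=\mathbf 1\{\mu_i\in\mathcal A\}$ and $s(v)=v/\sqrt{1+|v|^2}$. For $z=(a_i,v_i)_{i\le n}\in(\mathbb R\times\mathbb R^d)^n$, let $\theta_z$ have weights and means

$$
\pi_i\,(1+s(a_i)),\qquad \mu_i+\chi_i\,s(v_i).
$$

The only role of $s$ and $\chi_i$ is to keep the weights positive and the means bounded. Set

$$
f(z)=F(\theta_z),\qquad \|z\|^2=\textstyle\sum_i\pi_i(a_i^2+|v_i|^2).
$$

All gradients and adjoints refer to this inner product. In terms of the responsibilities $\psi_i=\pi_i\phi(\cdot\mid\mu_i)/p_\theta$, block $i$ of $\nabla f(0)$ is

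$$
\big(1-P\psi_i/\pi_i,\ \ \chi_i\,P[\psi_i(X)(\mu_i-X)]/\pi_i\big).
$$

To first order, a unit step is thus the EM update of the weights together with a gradient EM update of the means, with stepsizes $1/\pi_i$.

> **One epoch**, with long stepsize $\alpha\ge1$ and an integer $K\ge1$.
>
> 1. *Short steps.* Set $z_0=0$, $g_j=\nabla f(z_j)$ and $z_{j+1}=z_j-g_j$. If $g_0=0$, return $\theta$.
> 2. *Long step.* Set $\tilde z=-\alpha\sum_{j=0}^Kc_jg_j$, where $c\in\mathbb R^{K+1}$ solves
> $$\min_{\sum_jc_j=1}\ \alpha^2\Big\|\sum_{j=0}^Kc_j(g_j-g_{j+1})\Big\|^2+\|g_0\|^2|c|^2. \tag{1}$$
> 3. *Safeguard.* Pick $z\in\{0,-g_0,\tilde z\}$ with the smallest value of $f$. Return $\theta_z$ with its weights normalized.

The **extrapolated method** obtains $\theta_{t+1}$ from $\theta_t$ by one epoch with $\alpha_t=(1+\gamma)^t$. We also analyze the **plain method**, which, like GDPolyak, only varies the stepsize. It replaces Step 2 by $\tilde z=z_k-\alpha g_k$ with $k=\lceil K\log\alpha\rceil$.

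### 3.2 Exact convergence for arbitrary GMMs

The analysis rests on a description of the loss that holds uniformly over student configurations.

**Theorem 3.1** (Two-scale geometry, informal; see Theorem B.1). *At every bounded student with small loss, $\mathcal L$ is of order $\delta^2$. Up to an error $O(\delta)$, the Hessian of $f$ is an operator $H$ of rank $D$ whose nonzero eigenvalues are bounded away from zero. If $g=\nabla f(0)$ and $\Pi$ projects onto $\ker H$, then*

$$
\|g\|^2+\delta^{-1}\|\Pi g\|^2\ \text{ is of order }\ \mathcal L .
$$

Call $\theta_0$ an *$R$-bounded start* if its weights are positive and normalized and $r(\mu_i^{(0)})\le R$ for all $i$.

**Theorem 3.2** (Exact linear convergence). *Let $P=p^\star$, $R\ge0$ and $K\ge m(d+1)$. There are $\varepsilon_0,\gamma_0,C>0$, depending only on the teacher, $R$ and $K$, with the following property. For every $n$, every $R$-bounded start with $\mathcal L(\theta_0)\le\varepsilon_0$, and every $\gamma\in(0,\gamma_0]$, the extrapolated method satisfies*

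$$
\mathcal L(\theta_t)\le\varepsilon_0(1+\gamma)^{-2t},\qquad \delta(\theta_t)\le C(1+\gamma)^{-t}\qquad\text{for all }t\ge0 .
$$

*The same holds for the plain method if $K$ exceeds a constant depending on the teacher and $R$.*

For fixed $\gamma$, the extrapolated method therefore reaches loss $\varepsilon$ in $O(\log(1/\varepsilon))$ gradient evaluations. The plain method needs $O(\log^2(1/\varepsilon))$.

**Theorem 3.3** (Explicit constants). *Let $\Lambda=2d\,e^{R^2}/\pi^\star_{\min}$. There is an absolute constant $C$ such that, if*

$$
\Delta\ge C\big(1+R+\sqrt{\log(md)}\big)\qquad\text{and}\qquad K\ge\Lambda^C,
$$

*then Theorem 3.2 holds for both methods with $\varepsilon_0=\gamma_0=K^{-C}$.*

The guarantee in [20] concerns each student mean, for weights bounded below. We obtain this form too, now without a floor.

**Corollary 3.4** (Convergence of every mean). *In Theorem 3.2, suppose all initial weights are at least $\underline\pi>0$ and $\mathcal L(\theta_0)$ is small enough, depending also on $\underline\pi$ and $\gamma$. Then all weights stay above $\underline\pi/4$, and $\max_i r(\mu_i^{(t)})^2\le4C\underline\pi^{-1}(1+\gamma)^{-t}$.*

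**Proof sketch.** Suppose $\alpha\delta$ is a small constant. Problem (1) produces $\tilde z=-\alpha\Pi g+O(\|g\|)$. If $\|g\|^2$ is small relative to $\mathcal L$, then $\alpha\|\Pi g\|^2$ is of order $\mathcal L$ by Theorem 3.1, and the long step removes a fixed fraction of the loss. Otherwise a single short step does so. The schedule $\alpha_t$ grows slowly enough that $\alpha_t\delta(\theta_t)$ stays small. The loss itself is the Lyapunov function, so no manifold has to be tracked.

### 3.3 Finite samples

**Theorem 3.5.** *Let $P$ be the empirical law of $N$ independent draws from $p^\star$, and let $R,K$ be as in Theorem 3.2. There are $\varepsilon_0,\gamma_0,C>0$, depending only on the teacher, $R$ and $K$, with the following property. Let $\beta\in(0,1)$ and $N\ge C\log(2/\beta)$. With probability at least $1-\beta-C/N$, the extrapolated method satisfies*

$$
\mathcal L(\theta_t)+\delta(\theta_t)^2\le C\Big((1+\gamma)^{-2t}+\frac{\log(2/\beta)}N\Big)
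$$

*simultaneously for all $n$, all $R$-bounded starts with $\mathcal L(\theta_0)\le\varepsilon_0$, all $\gamma\in(0,\gamma_0]$ and all $t\ge0$.*

The start may depend on the data, and no sample splitting or early stopping is needed. After $O(\log N)$ epochs, $(\sum_i\pi_ir_i^2)^{1/2}=O(N^{-1/4})$. This is the classical rate for overfitted mixtures [3].

## 4 Implementation and random initialization

An epoch of the extrapolated method uses $K+2$ gradients, three likelihood values and one linear solve of size $K+1$. Each gradient costs one E-step. Choosing $K$ requires only an upper bound on $m$.

Because the basin does not shrink with $n$, optimizing the weights of many random components is enough to enter it.

> **Algorithm 1** (Two-phase method).
>
> - Draw $\mu_1,\dots,\mu_n$ independently from a law $Q$, and set $\pi_i=1/n$.
> - *Phase I.* Repeat the EM weight update $\pi_i\leftarrow P\psi_i$ for $T_{\rm I}$ steps. Call the result $\theta_0$.
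> - *Phase II.* Run the extrapolated method from $\theta_0$.

**Theorem 4.1** (Global linear convergence). *Let $Q$ have compact support containing the teacher means; for example, $Q$ may be uniform on a large ball. Let $K\ge m(d+1)$. There are $C,\gamma_0>0$, depending only on the teacher, $Q$ and $K$, with the following property. Suppose $\beta\in(0,1)$, $n\ge C\log(2/\beta)$, $T_{\rm I}\ge C\log n$ and $\gamma\in(0,\gamma_0]$. If $P=p^\star$, then with probability at least $1-\beta$,*

$$
\mathcal L(\theta_t)\le(1+\gamma)^{-2t}\qquad\text{for all }t\ge0 .
$$

*If $P$ is empirical and $N\ge C\log(2/\beta)$, the bound of Theorem 3.5 holds with probability at least $1-2\beta-C/N$.*

The required $n$ does not depend on the target accuracy. It can be exponential in $d$, so there is no conflict with [26].

**Remark 4.2.** In the population setting, any procedure that makes $\mathcal L$ small enough can replace Phase I. It suffices to discard zero weights and project the means onto a fixed ball containing the teacher means (see Appendix D.2). In particular, one can use the mildly overparameterized gradient EM of [28] under its assumptions.

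### Discussion and future work

Our results address the three problems posed in [20], for a method that differs from GDPolyak in its metric and its long step. Some limits remain. The growth rate $\gamma$ must lie below a threshold that depends on the teacher. Outside Theorem 3.3 the constants can be exponentially bad, and we have not optimized the exponent in that theorem. We report no experiments. Natural next steps are an adaptive rule for $\alpha_t$ and an extension to unknown covariances.

# Appendix

## A Background

### A.1 Notation and standing assumptions

Let $\Omega=\{\mu:r(\mu)\le R+3\}$. From an $R$-bounded start, $\mathcal A\subset\{r\le R+2\}$. A mean moves only if it lies in $\mathcal A$, and then by less than one. Hence all means stay in $\Omega$, and we consider only such students.

For a smooth function $\varphi$ on $\Omega$ with values in a normed space, $\|\varphi\|_{C^j}$ is the supremum of the operator norms of its derivatives of orders $0,\dots,j$. We let a mixture $\theta$, and a vector $b=(b_\ell^0,b_\ell^1)_{\ell\le m}\in\mathbb R^D$, act on $\varphi$ by

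$$
\theta[\varphi]=\sum_i\pi_i\varphi(\mu_i),\qquad b[\varphi]=\sum_\ell\big(b_\ell^0\,\varphi(\mu_\ell^\star)+\nabla\varphi(\mu_\ell^\star)\,b_\ell^1\big).
$$

The teacher is denoted $\theta^\star$. Write $\|\cdot\|_q$ for the norm of $L^q(P)$, and set

$$
\omega_\mu=\phi(\cdot\mid\mu)/p^\star,\qquad \rho_\theta=p_\theta/p^\star=\theta[\omega].
$$

Uniformly for $\mu$ in a bounded set, $\omega_\mu(x)$, $1/\omega_\mu(x)$ and each $\mu$-derivative of $\omega_\mu(x)$ are bounded by functions of the form $Ce^{C|x|}$. This justifies every differentiation under $P$ below.

The next definition lets us treat population and sampled data together. It is verified in Appendix C.

**Definition A.1.** Let $\kappa\ge2/\pi^\star_{\min}$ and $\xi\ge0$. The law $P$ is *$(\kappa,\xi)$-regular* if:

- **(R1)** The map $\omega:\Omega\to L^5(P)$ has $\|\omega\|_{C^3}\le\kappa$.
- **(R2)** $\|1/\rho_\theta\|_5\le\kappa$ whenever $\theta$, normalized or not, puts weight at least $\pi_\ell^\star/2$ in each ball $B(\mu_\ell^\star,2)$.
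- **(R3)** For all normalized $\theta$ and all $b\in\mathbb R^D$,
$$\delta(\theta)\le\kappa\|\rho_\theta-1\|_2,\qquad \kappa^{-2}|b|^2\le\|b[\omega]\|_2^2\le\tfrac98\textstyle\sum_\ell|b_\ell|^2/\pi_\ell^\star .$$
- **(R4)** The function $V^\star(\mu)=1-P\omega_\mu$ has $\|V^\star\|_{C^3}\le\xi$.

In Appendices A, B and D.1 we assume that $P$ is $(\kappa,\xi)$-regular. There, $a\lesssim b$ means $a\le\kappa^Cb$ for an absolute constant $C$, and $O(\cdot)$ and $\asymp$ are used in the same sense. Note that $\kappa\ge2m\ge2$.

### A.2 Auxiliary results

Expanding $\varphi(\mu_i)$ around the nearest teacher mean gives

$$
\|(\theta-\theta^\star)[\varphi]\|\le\|\varphi\|_{C^2}\,\delta(\theta). \tag{2}
$$

Markov's inequality gives

$$
\sum_{i\in S_\ell,\ r_i\le1}\pi_i\ \ge\ \widehat\pi_\ell-\sum_i\pi_ir_i^2\ \ge\ \pi_\ell^\star-\delta(\theta). \tag{3}
$$

**Lemma A.2** (Loss and parameter error). *Let $\theta$ be normalized and $\delta=\delta(\theta)$. Then*

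$$
F(\theta)\ge\frac{\delta^2}{4\kappa^7}-\xi\delta,\qquad\text{and hence}\qquad \delta\lesssim\xi+\sqrt{\max\{F(\theta),0\}} .
$$

*If $\delta\le\pi^\star_{\min}/2$, then also $F(\theta)\le\kappa^3\delta^2+\xi\delta$.*

*Proof.* Put $h=\rho_\theta-1$. Then

$$
F(\theta)=(\theta-\theta^\star)[V^\star]+P[h-\log(1+h)].
$$

By (2), the first term is at most $\xi\delta$ in absolute value, and $\|h\|_5\le\kappa\delta$. Also $\|h\|_5\le\kappa+1$ by (R1). For $h>-1$,

$$
\frac{h^2}{2(1+|h|)}\le h-\log(1+h)\le\frac{h^2}{1+h}.
$$

We may assume $\delta>0$. Cauchy–Schwarz and (R3) give

$$
P\frac{h^2}{1+|h|}\ge\frac{(Ph^2)^2}{P[h^2(1+|h|)]}\ge\frac{\delta^4/\kappa^4}{2\kappa^3\delta^2},
$$

which proves the lower bound. If $\delta\le\pi^\star_{\min}/2$, then (3), (R2) and Hölder's inequality give $P[h^2/\rho_\theta]\le\kappa^3\delta^2$. ∎

In particular $\mathcal L\gtrsim\Delta_\pi^2$. A method that keeps both the weights and the clusters fixed cannot avoid a floor.

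## B Geometry at points of small loss

Fix $\theta$ with positive normalized weights, and assume

$$
\{r\le1\}\subset\mathcal A\subset\{r\le R+2\},\qquad \xi^2<F(\theta)\le\kappa^{-C_0}, \tag{4}
$$

where $C_0$ is a sufficiently large absolute constant. Write $\delta=\delta(\theta)$ and $g=\nabla f(0)$. Lemma A.2 first gives $\delta\lesssim\sqrt{F(\theta)}$, and then $F(\theta)\le\kappa^3\delta^2+\sqrt{F(\theta)}\,\delta$. Therefore

$$
\xi<\sqrt{F(\theta)}\asymp\delta . \tag{5}
$$

By the choice of $C_0$, we may take $\delta$ smaller than any fixed power of $1/\kappa$.

**Theorem B.1** (Two-scale geometry). *Let $\lambda=\kappa^{-4}$. There is a self-adjoint operator $H$ of rank $D$, with nonzero eigenvalues in $[\lambda,5/4]$, such that the following hold. Here $\Pi$ is the orthogonal projection onto $\ker H$, $\Pi^\perp=I-\Pi$, and $\|z\|\le\sqrt\delta$.*

- *(a) $\|g\|\lesssim\delta$ and $\|\Pi g\|\lesssim\delta^{3/2}$.*
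- *(b) $\|\nabla f(z)-g-Hz\|\lesssim(\delta+\|z\|)\|z\|$.*
- *(c) $f(z)-f(0)-\langle g,z\rangle\lesssim\|\Pi^\perp z\|^2+\delta\|z\|^2$.*
- *(d) $\delta\|g\|^2+\|\Pi g\|^2\gtrsim\delta^3$.*

*Proof.* **Step 1: derivatives of the coordinates.** Let $J_zw[\varphi]$ be the derivative of $z\mapsto\theta_z[\varphi]$ in the direction $w$. For $w=(a_i,v_i)_i$,

$$
J_0w[\varphi]=\textstyle\sum_i\pi_i\big(a_i\varphi(\mu_i)+\chi_i\nabla\varphi(\mu_i)v_i\big).
$$

The map $s$ and its first two derivatives are bounded by absolute constants. So the first two derivatives of $(a,v)\mapsto(1+s(a))\varphi(\mu_i+\chi_is(v))$ are $O(\|\varphi\|_{C^2})$ everywhere. Moreover $\sum_i\pi_i|w_i|\le\|w\|$ and $\sum_i\pi_i|w_i||w_i'|\le\|w\|\|w'\|$. Hence, for $\|\varphi\|_{C^2}\le1$,

$$
\begin{gathered}
\|J_zw[\varphi]\|\lesssim\|w\|,\qquad \|(J_z-J_0)w[\varphi]\|\lesssim\|z\|\|w\|,\\
\|\theta_z[\varphi]-\theta[\varphi]-J_0z[\varphi]\|\lesssim\|z\|^2 .
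\end{gathered} \tag{6}
$$

Write $\rho_z=\rho_{\theta_z}$. By (3), $\theta_z$ puts weight at least $\pi_\ell^\star-\delta-\|z\|\ge\pi_\ell^\star/2$ in $B(\mu_\ell^\star,2)$. With (R2), (2) and (6), this gives

$$
\|1/\rho_z\|_5\le\kappa,\qquad \|\rho_z-1\|_5\lesssim\delta+\|z\|. \tag{7}
$$

Define the first variation

$$
V_z(\mu)=1-P[\omega_\mu/\rho_z]=V^\star(\mu)+P[\omega_\mu(\rho_z-1)/\rho_z].
$$

The chain rule, Hölder's inequality, (5) and (7) yield

$$
\langle\nabla f(z),w\rangle=J_zw[V_z],\qquad \|V_z\|_{C^3}\lesssim\delta+\|z\|. \tag{8}
$$

**Step 2: construction of $H$.** Define $Mw=(\sum_{i\in S_\ell}\pi_iw_i)_\ell\in\mathbb R^D$. We claim that

$$
\|J_0w[\varphi]-(Mw)[\varphi]\|\le2\|\varphi\|_{C^2}\sum_i\pi_ir_i|w_i|\le2\|\varphi\|_{C^2}\sqrt\delta\,\|w\|. \tag{9}
$$

For the terms in $a_i$, and for the terms in $v_i$ with $\chi_i=1$, this is the mean value inequality. If $\chi_i=0$, then $r_i>1$ by (4), so $\|\nabla\varphi(\mu_\ell^\star)v_i\|\le\|\varphi\|_{C^2}r_i|v_i|$. This proves (9).

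Consider the maps $Tw=J_0w[\omega]$ and $T_0w=(Mw)[\omega]$ into $L^2(P)$. By (9), $\|T-T_0\|\lesssim\sqrt\delta$. The matrix $MM^*$ is block diagonal with blocks $\widehat\pi_\ell I$, and $\widehat\pi_\ell\ge1/\kappa$. By (R3), $T_0$ therefore has rank $D$, and its nonzero squared singular values are at least $\kappa^{-3}$. By (R3) and Cauchy–Schwarz,

$$
\|T_0\|^2\le\tfrac98\max_\ell\widehat\pi_\ell/\pi_\ell^\star\le\tfrac98(1+\kappa\delta).
$$

Weyl's inequality for singular values now shows that $T^*T$ has $D$ eigenvalues in $[\lambda,5/4]$ and that all others are $O(\delta)$. Let $H$ be the spectral truncation of $T^*T$ to its $D$ largest eigenvalues. Then $\|T^*T-H\|\lesssim\delta$ and $\|T\Pi\|\lesssim\sqrt\delta$. Since $|M\Pi w|\le\kappa\|T_0\Pi w\|_2$ and $\sqrt\lambda\|\Pi^\perp w\|\le\|Tw\|_2$, we obtain

$$
|M\Pi w|\lesssim\sqrt\delta\,\|w\|,\qquad \|\Pi^\perp w\|\lesssim|Mw|+\sqrt\delta\,\|w\|. \tag{10}
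$$

Combining the first bound with (9) gives

$$
\|J_0\Pi w[\varphi]\|\lesssim\|\varphi\|_{C^2}\sqrt\delta\,\|w\|. \tag{11}
$$

**Step 3: proofs of (a)–(c).** Part (a) follows from (8), using (6) and (11) with $\varphi=V_0$.

For (b), let $y=\rho_z-\rho_0$. By (6), $\|y\|_5\lesssim\|z\|$ and $\|y-Tz\|_5\lesssim\|z\|^2$. By (8),

$$
\langle\nabla f(z)-g,w\rangle=(J_z-J_0)w[V_z]+P\Big[\frac{(Tw)\,y}{\rho_0\rho_z}\Big].
$$

The first term is $O((\delta+\|z\|)\|z\|\|w\|)$. For the second, (7) shows that

$$
\frac1{\rho_0\rho_z}-1=\frac{1-\rho_0}{\rho_0\rho_z}+\frac{1-\rho_z}{\rho_z}
$$

has $L^{5/3}(P)$ norm $O(\delta+\|z\|)$. By Hölder's inequality, the second term equals $\langle T^*Tz,w\rangle+O((\delta+\|z\|)\|z\|\|w\|)$. Replacing $T^*T$ by $H$ proves (b).

For (c), use $\log(\rho_z/\rho_0)\ge y/\rho_z=y/\rho_0-y^2/(\rho_0\rho_z)$. This gives

$$
f(z)-f(0)\le(\theta_z-\theta)[V_0]+P\frac{y^2}{\rho_0\rho_z}\le\langle g,z\rangle+O(\delta\|z\|^2)+\kappa^2\|y\|_5^2 .
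$$

By (6) and (11), $\|y\|_5\lesssim\|\Pi^\perp z\|+\sqrt\delta\|z\|+\|z\|^2$. Since $\|z\|\le\sqrt\delta$, part (c) follows.

**Step 4: proof of (d).** Write $V=V_0$. Since $\log t\le t-1$,

$$
F(\theta)\le P[1/\rho_0-1]=(\theta-\theta^\star)[V]. \tag{12}
$$

We express the right side as a directional derivative of $f$, up to a small error. Fix $\eta\in(0,1]$. Call student $i$ *near* if $r_i\le\eta$ and *far* otherwise. Near students have $\chi_i=1$. Define

$$
w_i=\begin{cases}(0,\ u_i/2)&i\text{ near},\\(1,\ 0)&i\text{ far},\end{cases}\qquad
\sigma_\ell=\sum_{i\in S_\ell\text{ far}}\pi_i,\qquad U_\ell=\sum_{i\in S_\ell\text{ near}}\pi_iu_i,
$$

and let $b_\ell=(\widehat\pi_\ell-\sigma_\ell-\pi_\ell^\star,\ U_\ell/2)$. Markov's inequality gives

$$
\textstyle\sum_\ell\sigma_\ell\le\delta/\eta^2,\qquad \sum_\ell|U_\ell|\le\delta+\delta/\eta,\qquad \|w\|\le\sqrt\delta/\eta .
$$

Since $(Mw)_\ell=(\sigma_\ell,U_\ell/2)$, these bounds and (10) imply

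$$
|b|+\|\Pi^\perp w\|\lesssim\delta/\eta^2 . \tag{13}
$$

For a near student in $S_\ell$, the trapezoid rule and (8) give

$$
V(\mu_i)-V(\mu_\ell^\star)=\tfrac12\big(\nabla V(\mu_i)+\nabla V(\mu_\ell^\star)\big)u_i+O(\delta r_i^3).
$$

Multiply by $\pi_i$, sum over near students, and use $\sum_{\rm near}\pi_ir_i^3\le\eta\delta$. Adding the far students gives

$$
(\theta-\theta^\star)[V]=J_0w[V]+b[V]+O(\eta\delta^2).
$$

Now set $w'_i=b_\ell/\widehat\pi_\ell$ for $i\in S_\ell$. Then $Mw'=b$ and $\|w'\|\lesssim\delta/\eta^2$. By (8) and (9),

$$
J_0w[V]=\langle g,w\rangle,\qquad b[V]=\langle g,w'\rangle+O(\delta^{5/2}/\eta^2).
$$

Splitting $w=\Pi w+\Pi^\perp w$ and using (5), (12) and (13), we find

$$
\delta^2\lesssim\eta^{-2}\delta\|g\|+\eta^{-1}\sqrt\delta\,\|\Pi g\|+\big(\eta+\eta^{-2}\sqrt\delta\big)\delta^2 .
$$

The implied constant does not depend on $\eta$. Take $\eta=\kappa^{-C}$ with $C$ large, and then $C_0$ so large that $\sqrt\delta\le\eta^3$. The last term is absorbed into the left side. Squaring and dividing by $\delta$ proves (d). ∎

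## C Regularity of the data law

**Proposition C.1** (Population). *The law $P=p^\star$ is $(\kappa,0)$-regular for some $\kappa$ depending only on the teacher and $R$, with $1$ in place of $9/8$ in (R3). Under the separation condition of Theorem 3.3, one can take $\kappa\le\Lambda^{C'}$ for an absolute constant $C'$.*

*Proof.* Condition (R4) holds because $P\omega_\mu=1$. Write $\phi_\mu=\phi(\cdot\mid\mu)$ and $\bar R=R+3$.

*(R1).* Let $\mu=\mu_\ell^\star+u$ with $|u|\le\bar R$. A derivative of $\phi_\mu$ of order at most three, in unit directions, equals $q(x-\mu)\phi_\mu(x)$. Here $q$ is a polynomial of degree at most three in at most three unit linear forms, with bounded coefficients. Use $p^\star\ge\pi_\ell^\star\phi_{\mu_\ell^\star}$ and $\phi_u^5/\phi_0^4=e^{10|u|^2}\phi_{5u}$. The corresponding derivative of $\omega_\mu$ then has fifth moment at most

$$
(\pi_\ell^\star)^{-4}e^{10|u|^2}\,\mathbb E|q(Z+4u)|^5,\qquad Z\sim\mathcal N(0,I).
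$$

So $\|\omega\|_{C^3}\le Ce^{3\bar R^2}/\pi^\star_{\min}$ with $C$ absolute.

*(R2).* For each $\ell$, $p_\theta$ is at least $\pi_\ell^\star/2$ times an average of densities $\phi_\mu$ with $|\mu-\mu_\ell^\star|\le2$. Jensen's inequality and $\int\phi_0^6/\phi_u^5=e^{15|u|^2}$ give

$$
\|1/\rho_\theta\|_5^5\le m^5\sum_\ell\int\frac{(\pi_\ell^\star\phi_{\mu_\ell^\star})^6}{p_\theta^5}\le(2m)^5e^{60}.
$$

*(R3), upper bound.* The function $b[\omega](x)$ is the average of the numbers $(b_\ell^0+\langle b_\ell^1,x-\mu_\ell^\star\rangle)/\pi_\ell^\star$ with weights $\pi_\ell^\star\omega_{\mu_\ell^\star}(x)$. Jensen's inequality gives $\|b[\omega]\|_2^2\le\sum_\ell|b_\ell|^2/\pi_\ell^\star$.

*(R3), lower bounds.* For $y$ of polynomial growth let $\hat y(\mu)=\int y\phi_\mu=P[y\omega_\mu]$. Cauchy–Schwarz gives

$$
(\theta-\theta^\star)[\hat y]\le\|y\|_2\|\rho_\theta-1\|_2,\qquad b[\hat y]\le\|y\|_2\|b[\omega]\|_2 . \tag{14}
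$$

The map $y\mapsto\hat y$ preserves leading terms. It is therefore a linear bijection on polynomials of degree at most $2m$. Put

$$
q_\ell(\mu)=\prod_{j\ne\ell}\frac{|\mu-\mu_j^\star|^2}{|\mu_\ell^\star-\mu_j^\star|^2},\qquad
Q_b(\mu)=\sum_\ell q_\ell(\mu)\big(b_\ell^0+\langle b_\ell^1-b_\ell^0\nabla q_\ell(\mu_\ell^\star),\,\mu-\mu_\ell^\star\rangle\big).
$$

At $\mu_\ell^\star$, the polynomial $Q_b$ has value $b_\ell^0$ and gradient $b_\ell^1$. Thus (14) gives $|b|^2=b[Q_b]\le C|b|\,\|b[\omega]\|_2$. In this paragraph and the next, constants depend on the teacher and $R$.

Given $\theta$, let $b_\ell^0$ be the sign of $\widehat\pi_\ell-\pi_\ell^\star$, and let $b_\ell^1$ be a unit vector along $\sum_{i\in S_\ell}\pi_iu_i$. The polynomial $Q_*(\mu)=\prod_\ell|\mu-\mu_\ell^\star|^2$ vanishes at the teacher means and dominates a positive multiple of $r(\mu)^2$. Taylor expansion of $Q_b$ and (14) give

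$$
\delta(\theta)\le(\theta-\theta^\star)[Q_b]+C\sum_i\pi_ir_i^2\le(\theta-\theta^\star)[Q_b+C_1Q_*]\le C_2\|\rho_\theta-1\|_2 .
$$

This proves the first assertion.

*The separated case.* From now on constants are absolute. We may assume $\Delta\ge4\bar R$, so $\Omega$ is a union of disjoint balls. For $|b_\ell^0|,|b_\ell^1|\le1$, let

$$
y_\ell(x)=b_\ell^0+\langle b_\ell^1,x-\mu_\ell^\star\rangle+|x-\mu_\ell^\star|^2-d .
$$

Let $y=y_\ell$ on the Voronoi cell of $\mu_\ell^\star$. Let $\varphi=\hat y_\ell$ on $B(\mu_\ell^\star,\bar R)$, so that $\varphi(\mu_\ell^\star+u)=b_\ell^0+\langle b_\ell^1,u\rangle+|u|^2$.

For every $\ell$ and $x$ we have $|y(x)|+|y_\ell(x)|\le C(d+|x-\mu_\ell^\star|^2)$. In particular $\|y\|_2\le Cd$. If $\mu\in B(\mu_\ell^\star,\bar R)$, a draw from $\phi_\mu$ leaves the $\ell$-th cell with probability at most $me^{-\Delta^2/32}$. Differentiating $\int(y-y_\ell)\phi_\mu$ and applying Cauchy–Schwarz twice gives

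$$
\|\hat y-\varphi\|_{C^2}\le C(d+\bar R^2)\big(me^{-\Delta^2/32}\big)^{1/4}\le\tfrac14,
$$

where the last step is the separation condition.

With $b$ chosen from $\theta$ as above, $(\theta-\theta^\star)[\varphi]=\delta(\theta)$. So (2) and (14) give $\frac34\delta(\theta)\le Cd\|\rho_\theta-1\|_2$. Given $b'\in\mathbb R^D$, align $b_\ell^0,b_\ell^1$ with the corresponding blocks of $b'$ instead. Then

$$
\tfrac34\textstyle\sum_\ell\big(|b_\ell'^0|+|b_\ell'^1|\big)\le b'[\hat y]\le Cd\,\|b'[\omega]\|_2 .
$$

Since $m\le1/\pi^\star_{\min}$, all the constants obtained are at most a fixed power of $\Lambda$. ∎

**Proposition C.2** (Samples). *There are $\kappa$ and $C$, depending only on the teacher and $R$, with the following property. If $N\ge C\log(2/\beta)$, then with probability at least $1-\beta-C/N$ the empirical law is $(\kappa,\xi)$-regular with $\xi^2=C\log(2/\beta)/N$.*

*Proof.* Let $W$ be the Sobolev space $H^{d+4}$ of an open ball containing $\Omega$. It is a Hilbert space that embeds continuously in $C^3$ [22]. Regard $\omega(x):\mu\mapsto\omega_\mu(x)$ as an element of $W$. Choose $E(x)=Ce^{C|x|}$ that dominates

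$$
\|\omega(x)\|_W,\qquad \|\omega(x)\|_{C^3},\qquad \frac{2}{\pi^\star_{\min}\inf_{\mu\in\Omega}\omega_\mu(x)} .
$$

For $X\sim p^\star$, the random vector

$$
Y=\big(E(X)^5,\ \omega(X),\ \omega(X)\otimes\omega(X)\big)\in\mathbb R\oplus W\oplus(W\otimes W)
$$

has moments of all orders. Let $\zeta=\|N^{-1}\sum_jY_j-\mathbb EY\|$, where $Y_j$ corresponds to the $j$-th sample.

Suppose $\zeta$ is below a small constant. Then $PE^5\le\mathbb EE(X)^5+1$, which gives (R1) and (R2). Condition (R4) holds with $\xi=C\zeta$. As functionals on $W$, $\theta-\theta^\star$ and $b$ have norms at most $C\delta(\theta)$ and $C|b|$. Pair their tensor squares with the third component of $Y$. This shows that $\|\rho_\theta-1\|_2^2$ and $\|b[\omega]\|_2^2$ differ from their population values by at most $C\zeta\delta(\theta)^2$ and $C\zeta|b|^2$. So (R3) follows from Proposition C.1 after enlarging $\kappa$.

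It remains to bound $\zeta$, which we do by symmetrization [15]. Let $v=\mathbb E\|Y\|^2$, and let $Y_j'$ be independent copies. By Markov's inequality, $\|\sum_j(Y_j'-\mathbb EY)\|\le\sqrt{2Nv}$ with probability at least $1/2$. Hence

$$
\Pr\big(N\zeta\ge u+\sqrt{2Nv}\big)\le2\Pr\Big(\Big\|\sum_j(Y_j-Y_j')\Big\|\ge u\Big).
$$

By Chebyshev's inequality, $\sum_j\|Y_j-Y_j'\|^2\le3Nv$ except with probability $C/N$. For fixed vectors $x_j$ in a Hilbert space and independent random signs $\epsilon_j$, Pinelis's inequality [16, Theorem 3.5] states that

$$
\Pr\Big(\Big\|\sum_j\epsilon_jx_j\Big\|\ge u\Big)\le2\exp\Big(-\frac{u^2}{2\sum_j\|x_j\|^2}\Big).
$$

Insert random signs in the symmetric sum and apply this conditionally. The probability above is then at most $4e^{-u^2/(6Nv)}+C/N$. Taking $u^2=6Nv\log(4/\beta)$ completes the proof. ∎

## D Local acceleration

### D.1 Trajectory analysis

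For the extrapolated method, assume $K\ge D$ and set

$$
L=\lfloor K/D\rfloor,\qquad \Gamma=\Big(\frac{1+(1-\lambda)^L}{1-(1-\lambda)^L}\Big)^D .
$$

For the plain method, assume $K\ge1/\lambda$ and set $\Gamma=1$.

We study one epoch from a point satisfying (4). Put

$$
\tau=\alpha\delta,\qquad G^2=\|g\|^2+\alpha\|\Pi g\|^2 .
$$

Assume that $\tau\le(\kappa K\Gamma)^{-C}$ for a sufficiently large absolute constant $C$; we refer to this by saying that $\tau$ is small. Note that $\delta\le\tau$. Theorem B.1(a) and (d) give

$$
\alpha\delta^3\lesssim G^2\lesssim\delta^2 . \tag{15}
$$

In particular $g\ne0$. The operator $I-H$ is the identity on $\ker H$, and has norm at most $1-\lambda$ on the range of $H$.

**Lemma D.1** (Short steps are nearly linear). *Let $k\le2K\sqrt\alpha$, $Z=\|g\|/\lambda+k\|\Pi g\|$, and $\bar z_j=-\sum_{i<j}(I-H)^ig$. Then, for $0\le j\le k$,*

$$
\|z_j-\bar z_j\|+\alpha\|g_j-(I-H)^jg\|\lesssim K^2\tau Z .
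$$

*Proof.* We have $\|\bar z_j\|\le Z\lesssim KG\lesssim K\delta$. So $2Z\le\sqrt\delta$, as $\tau$ is small. Let $e_j=g_j-g-Hz_j$. Theorem B.1(b) gives $\|e_j\|\lesssim K\delta Z$ whenever $\|z_j\|\le2Z$. The recursion for $z_j$ yields

$$
z_j-\bar z_j=-\sum_{i<j}(I-H)^{j-1-i}e_i,\qquad g_j-(I-H)^jg=H(z_j-\bar z_j)+e_j .
$$

If $\|z_i\|\le2Z$ for all $i<j$, then $\|z_j-\bar z_j\|\lesssim kK\delta Z\lesssim K^2\tau Z$. For small $\tau$ this gives $\|z_j\|\le2Z$. By induction, both bounds hold for all $j\le k$.

Finally, $\sum_{i\ge0}\|H(I-H)^i\|\le2/\lambda$. Hence $\|g_j-(I-H)^jg\|\lesssim K\delta Z$, and we multiply by $\alpha$. ∎

**Lemma D.2** (The long step follows the flat gradient). *For both methods, $\tilde z=-\alpha'\Pi g+e$ with*

$$
\alpha\le\alpha'\le3K\alpha,\qquad \|e\|\lesssim K\Gamma\|g\|+K^3\tau G .
$$

*Proof.* *Plain method.* Here $k=\lceil K\log\alpha\rceil\le2K\sqrt\alpha$ and $\alpha(1-\lambda)^k\le1$. The vector $\bar z_k-\alpha(I-H)^kg$ has component $-(k+\alpha)\Pi g$ in $\ker H$. Its other component has norm at most $(1/\lambda+1)\|g\|$. Lemma D.1 and $Z\lesssim KG$ give the claim with $\alpha'=k+\alpha$.

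*Extrapolated method.* Apply Lemma D.1 with $k=K+1$, so that $Z\lesssim K\|g\|$. For small $\tau$ we get $\alpha\|g_j-(I-H)^jg\|\le\|g\|$ for $j\le K+1$. Write $q_c(x)=\sum_jc_jx^j$ and $|c|_1=\sum_j|c_j|$. For every $c\in\mathbb R^{K+1}$,

$$
\begin{aligned}
\alpha\Big\|\sum_jc_jg_j-q_c(I-H)g\Big\|&\le|c|_1\|g\|,\\
\alpha\Big\|\sum_jc_j(g_j-g_{j+1})-Hq_c(I-H)g\Big\|&\le2|c|_1\|g\|.
\end{aligned} \tag{16}
$$

Let $x_1,\dots,x_D$ be the eigenvalues of $I-H$ on the range of $H$. Define $c^\circ$ by

$$
q_{c^\circ}(x)=\prod_{i=1}^D\frac{x^L-x_i^L}{1-x_i^L}.
$$

This polynomial has degree at most $K$. It satisfies $q_{c^\circ}(1)=1$, $|c^\circ|_1\le\Gamma$ and $Hq_{c^\circ}(I-H)=0$. By (16), $c^\circ$ is feasible in (1) with objective value at most $5\Gamma^2\|g\|^2$.

The minimizer $c$ of (1) therefore satisfies

$$
|c|_1\le\sqrt{5(K+1)}\,\Gamma,\qquad \alpha\Big\|\sum_jc_j(g_j-g_{j+1})\Big\|\le\sqrt5\,\Gamma\|g\| .
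$$

The second line of (16) gives $\alpha\|Hq_c(I-H)g\|\lesssim K\Gamma\|g\|$. Since $H\succeq\lambda\Pi^\perp$, also $\alpha\|\Pi^\perp q_c(I-H)g\|\lesssim K\Gamma\|g\|$. On the other hand, $\Pi q_c(I-H)g=q_c(1)\Pi g=\Pi g$. The first line of (16) now gives the claim with $\alpha'=\alpha$. ∎

**Proposition D.3** (Progress in one epoch). *There is $c_*=(\kappa K\Gamma)^{-C}$, with $C$ absolute, for which the following holds. Suppose $\mathcal A$ is as in (4), $F(\theta)>\xi^2$, $\alpha\ge1$ and $\alpha\sqrt{F(\theta)}\le c_*$. Then the output $\theta^+$ of the epoch satisfies*

$$
F(\theta^+)\le\big(1-c_*\alpha\sqrt{F(\theta)}\big)F(\theta),
$$

*and the selected step has norm at most $\sqrt\delta$.*

*Proof.* For $C$ large, (4) holds and $\tau$ is small by (5). Theorem B.1(a), Lemma D.2 and (15) give $\|g\|+\|\tilde z\|\lesssim K\tau\sqrt\delta+K^3\Gamma\delta$. So both candidate steps have norm at most $\sqrt\delta$.

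For the short step, integrate Theorem B.1(b) along the segment from $0$ to $-g$:

$$
f(-g)-f(0)\le-\|g\|^2+\tfrac58\|g\|^2+O(\delta\|g\|^2)\le-\tfrac14\|g\|^2 . \tag{17}
$$

For the long step, let $C_1\ge1$ be the constant in Theorem B.1(c). As $\tau$ is small, $2C_1\delta\alpha'\le1/4$. Lemma D.2 gives

$$
\begin{aligned}
f(\tilde z)-f(0)&\le-\alpha'\|\Pi g\|^2+\|g\|\|e\|+C_1\big(\|e\|^2+2\delta\alpha'^2\|\Pi g\|^2+2\delta\|e\|^2\big)\\
&\le-\tfrac34\alpha\|\Pi g\|^2+\|g\|^2+4C_1\|e\|^2\\
&\le-\tfrac12G^2+B\|g\|^2,
\end{aligned} \tag{18}
$$

where $1\le B\lesssim K^2\Gamma^2$. In the last line, the contribution $O(K^6\tau^2G^2)$ of $\|e\|^2$ was bounded by $G^2/4$.

If $\|g\|^2\le G^2/(4B)$, then (18) gives a decrease of at least $G^2/4$. Otherwise (17) gives a decrease of at least $G^2/(16B)$. By (15) and (5), $G^2\gtrsim\alpha F(\theta)^{3/2}$. Normalization does not increase $F$, so the claim follows after enlarging $C$. ∎

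**Proposition D.4** (Convergence). *Let $0<\gamma\le\varepsilon_0\le c_*^2/16$ and $\xi^2\le\varepsilon_0$. From any $R$-bounded start with $F(\theta_0)\le\varepsilon_0$, and for all $t\ge0$,*

$$
F(\theta_t)\le\max\{\varepsilon_0\alpha_t^{-2},\ \xi^2\},\qquad \delta(\theta_t)\le\pi^\star_{\min}/2 .
$$

*Proof.* The safeguard makes $F_t=F(\theta_t)$ nonincreasing. Lemma A.2 therefore gives $\delta(\theta_t)\lesssim\sqrt{\varepsilon_0}$, which implies the second claim. By (3), each teacher mean is within distance one of an initial student. Hence $\mathcal A$ is as in (4).

We prove the first claim by induction. If $F_t\le\max\{\varepsilon_0\alpha_{t+1}^{-2},\xi^2\}$, monotonicity suffices. Otherwise $F_t>\xi^2$ and $\sqrt{\varepsilon_0}/2\le\alpha_t\sqrt{F_t}\le\sqrt{\varepsilon_0}$. Proposition D.3 gives

$$
F_{t+1}\le\big(1-c_*\sqrt{\varepsilon_0}/2\big)F_t\le(1-2\gamma)F_t\le(1+\gamma)^{-2}\varepsilon_0\alpha_t^{-2}=\varepsilon_0\alpha_{t+1}^{-2}.\qquad∎
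$$

### D.2 Proofs of the main results

**Proof of Theorem 3.2.** By Proposition C.1, Proposition D.4 applies with $\xi=0$ and $\gamma_0=\varepsilon_0=c_*^2/16$. Lemma A.2 gives the bound on $\delta(\theta_t)$. Neither $\kappa$ nor $\Gamma$ depends on $n$ or on the student weights. ∎

**Proof of Theorem 3.3.** Proposition C.1 gives $\kappa\le\Lambda^{C'}$, and $D\le\Lambda$. For $C$ large, $K\ge\Lambda^C$ implies $K\ge\kappa^4$ and $L\ge\kappa^4\log(4D)$. Then $(1-\lambda)^L\le1/(4D)$, so $\Gamma\le3$. Hence $c_*^2/16\ge K^{-C}$ for $C$ large. Apply Proposition D.4 with $\varepsilon_0=K^{-C}$. ∎

**Proof of Corollary 3.4.** Since $|\sqrt{1+s(a)}-1|\le|a|$, a step $z$ moves the unit vector $(\sqrt{\pi_i})_i$ by at most $\|z\|$. Normalization at most doubles this distance. If $\mathcal L(\theta_t)>0$, Proposition D.3 applies and $\|z\|\le\sqrt{\delta(\theta_t)}$. If $\mathcal L(\theta_t)=0$, nothing moves. The total movement is thus at most a constant times

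$$
\sum_{t\ge0}\min\{\mathcal L(\theta_0),\ \varepsilon_0(1+\gamma)^{-2t}\}^{1/4}.
$$

This sum tends to zero with $\mathcal L(\theta_0)$, by dominated convergence. Once the total movement is below $\sqrt{\underline\pi}/2$, all weights stay above $\underline\pi/4$. Then $r_i^2\le4\delta(\theta_t)/\underline\pi$. ∎

**Proof of Theorem 3.5.** Work on the event of Proposition C.2, and let $\gamma_0=\varepsilon_1=c_*^2/16$. The lower bound on $N$ ensures $\xi^2\le\varepsilon_1$. Lemma A.2 for $p^\star$ gives $\delta(\theta_0)\le C\sqrt{\varepsilon_0}$. For $\varepsilon_0$ small, the same lemma for the empirical law gives $F(\theta_0)\le\varepsilon_1$.

Apply Proposition D.4 with $\varepsilon_1$ in place of $\varepsilon_0$. Together with Lemma A.2, it gives $\delta(\theta_t)^2\le C(\alpha_t^{-2}+\xi^2)$ and $\delta(\theta_t)\le\pi^\star_{\min}/2$. Finally, Lemma A.2 for $p^\star$ gives $\mathcal L(\theta_t)\le C\delta(\theta_t)^2$. ∎

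**Proof of Theorem 4.1.** Let $R$ be the maximum of $r$ on the support of $Q$. Take $\kappa,\xi$ from Proposition C.1 or C.2, and let $\gamma_0=\varepsilon_0=c_*^2/16$. As above, we may assume $\xi^2\le\varepsilon_0$. It suffices to show that $F(\theta_0)\le\varepsilon_0$, since Proposition D.4 and Lemma A.2 then give both conclusions.

Choose $0<\eta\le\min\{\Delta/3,\pi^\star_{\min}/4\}$ with $4\kappa^3\eta^2+2\eta\le\varepsilon_0/2$. Let $q=\min_\ell Q(B(\mu_\ell^\star,\eta))>0$. With probability at least $1-me^{-nq}\ge1-\beta$, each of these balls contains a student. Give one student in each ball the weight $\pi_\ell^\star$, and give all others weight zero. This mixture has $\delta\le2\eta$, so $F\le\varepsilon_0/2$ by Lemma A.2.

The rest is the classical argument of [5]. With the means fixed, let $\pi'$ minimize $F$ over the simplex, and let $p'$ be its density. Then $F(\pi')\le\varepsilon_0/2$. Optimality gives $P[\phi_{\mu_i}/p']=1$ whenever $\pi_i'>0$. For an EM update $\pi\mapsto\pi^+$ from the density $p$, Jensen's inequality yields

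$$
\begin{aligned}
D_{\rm KL}(\pi'\|\pi)-D_{\rm KL}(\pi'\|\pi^+)&=\sum_i\pi_i'\log P\Big[\frac{\phi_{\mu_i}}{p'}\cdot\frac{p'}p\Big]\\
&\ge\sum_i\pi_i'\,P\Big[\frac{\phi_{\mu_i}}{p'}\log\frac{p'}p\Big]=F(\pi)-F(\pi').
\end{aligned}
$$

EM does not increase $F$ [14] and keeps the weights positive. The initial divergence is at most $\log n$. Summing over Phase I gives

$$
F(\theta_0)\le F(\pi')+\frac{\log n}{T_{\rm I}}\le\varepsilon_0 .\qquad∎
$$

**Proof of Remark 4.2.** Consider any sequence of students, of any sizes, with $\mathcal L\to0$. By Pinsker's inequality, the characteristic functions of their densities converge to that of $p^\star$. Dividing by the Gaussian factor shows that the mixing measures converge weakly to the teacher's.

Projection onto the ball is continuous and fixes the teacher means, so it preserves this convergence. The integrands defining $\delta$ are bounded on the ball and continuous at the teacher means. Hence the projected students have $\delta\to0$, and $\mathcal L\to0$ by Lemma A.2. So there is a loss threshold, independent of $n$, below which the projected student satisfies the hypotheses of Theorem 3.2, with $R$ equal to the diameter of the ball. ∎
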